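\documentclass[a4paper,10pt,leqno]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathcal K}
\newcommand{\Nn}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Staircase Law for Displaced Chebyshev Grids:\\
Exact Oversampling for Most Large Displacements via Phase Confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let every node of a $p^d$ Chebyshev grid move, independently of the others, by at most $L$ angular grid spacings in each coordinate. Let $\kappa_d(L)$ be the critical oversampling factor above which all such grids control the polynomials of coordinate degree $p/\kappa$, uniformly in $p$. We prove that in every dimension
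\[
\kappa_d(L)=\lfloor 2dL\rfloor+1
\]
for all $L$ outside a set of density zero. More precisely, $\kappa_d(L)=k$ whenever $k$ is a sufficiently large integer and $k-1\le 2dL\le k-k^{-1/5}$. For every integer $k\ge\max(d,2)$, the formula also holds on some interval beginning at $2dL=k-1$. In the interior of these intervals we obtain the exact worst-case exponential rate of cross approximation of analytic kernels from displaced nodes.
\end{abstract}

\paragraph{MSC Classification:} 41A17, 41A63, 65F55, 94A20.

\section{Introduction}
A smooth kernel $\K$ can be compressed by a cross approximation $\K(x,J)\K(I,J)^{-1}\K(I,y)$, whose skeleton sets $I,J$ are drawn from small sets of candidates. Tensor Chebyshev grids are good candidates because a polynomial that is small on the grid is small everywhere \cite{CD}. If the candidates must belong to a given point cloud, one can replace each node by a nearby data point. This is the LoCCA method of Singh, Dutta and Ambikasaran \cite{SDA}; in one variable the idea underlies mock-Chebyshev interpolation \cite{BX}.

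In an unstructured cloud the nodes move independently, and they may move by several grid spacings. The tensor structure is then lost, and a grid with $p$ nodes per direction controls only polynomials of some lower degree $p/\kappa$. We write $\kappa_d(L)$ for the critical value of $\kappa$ under displacements of at most $L$ spacings (Definition~\ref{def:kappa}).

\paragraph{Earlier Works:}
The known results are of two kinds, \emph{perturbation estimates} and \emph{covering estimates}.

Perturbation estimates need small displacements. The analysis in \cite{SDA} allows displacements of order $p^{-2}$ and assumes that the perturbed grid is still a tensor product. Piazzon and Vianello \cite{PV} use Markov inequalities, and Wu \cite{Wu} treats $L=O(1/\log p)$ in one variable. Multivariate versions of Kadec's theorem \cite{SZ,Bailey} allow independent displacements of order $1/d$; see also \cite{AGH}. For instance, Bailey's theorem implies $\kappa_d(L)=1$ for $L<\log 2/(\pi d)$.

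Covering estimates apply to every $L$. Beurling's sampling theorem \cite{Beurling}, in the form proved by Olevskii and Ulanovskii \cite{OU}, gives
\[
\kappa_d(L)\le 2dL+d .
\]
That theorem is sharp for general nets, but it uses only the size of the holes. For $d=1$ one can count zeros, and Beurling's density theorem gives $\kappa_1(L)=\lfloor2L\rfloor+1$. For $d\ge2$ zero sets are hypersurfaces, and no density condition is sufficient for sampling \cite{OU}. This leaves the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{Exactly how much approximation power does a multivariate Chebyshev grid retain when its nodes are displaced independently?}}
\end{center}

\paragraph{Our Contribution:}
We answer this question in every dimension, for all $L$ outside a set of density zero. The answer is an integer-valued step function. Along a step, further displacement does not change the critical oversampling.

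The proof needs a substitute for counting zeros. A bandlimited function that vanishes on a displaced grid is close to a diagonal plane wave wherever it is large. The grid prevents the phase of this wave from passing certain values in one direction, while analyticity forces it to pass them in that direction. The main difficulty is that there are $2^{d-1}$ diagonal waves, and different ones may dominate in different places and at different scales. We control all of them with one separately superharmonic function.

Several ingredients are classical. Comparison with a cosine at a maximum point goes back to \cite{DS} and is the method of \cite{OU}. Our superharmonic function is modelled on the proofs of the conjugate function inequalities of Zygmund and Pichorides \cite{Zygmund,Pich}. We also use the variation diminishing property of the Gaussian \cite{Karlin}, and M.~Riesz's device of integrating an even power of an analytic function \cite{Zygmund}.

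\paragraph{Highlights of the Article:}
\begin{itemize}
\item For integers $k\ge k_0(d)$, we have $\kappa_d(L)=k$ whenever $k-1\le2dL\le k-k^{-1/5}$ (Theorem~\ref{thm:main}). The values $L\le T$ not covered have measure $O(T^{4/5})$.
\item For every integer $k\ge\max(d,2)$, we have $\kappa_d(L)=k$ on an interval of positive length beginning at $2dL=k-1$ (Theorem~\ref{thm:flat}).
\item The same values are the critical oversampling factors for sampling bounded functions with cube spectrum on displaced lattices (Lemma~\ref{lem:transfer}).
\item In the interior of these intervals, for kernels analytic in a Bernstein ellipse of parameter $\rho$ in each variable, the best worst-case error of cross approximation is $\rho^{-p/k+o(p)}$ (Theorem~\ref{thm:rate}).
\end{itemize}
We do not compute $k_0(d)$ or the lengths of the intervals in Theorem~\ref{thm:flat}.

\paragraph{Outline of the Article:}
Section~\ref{sec:pre} reduces the problem to bandlimited functions. Section~\ref{sec:alg} specifies a cross approximation algorithm. Section~\ref{sec:theory} proves the three theorems, and Section~\ref{sec:con} lists what remains open. One lemma, needed only for Theorem~\ref{thm:flat}, is proved in the appendix.

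\section{Preliminaries}\label{sec:pre}
The dimension $d\ge1$ is fixed. Constants $C$ may depend on $d$ and may change from line to line.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Description}\\
\hline
$\Omega$ & the cube $[-1,1]^d$\\
$\mathbb P_n$ & real polynomials of degree at most $n$ in each of $d$ variables\\
$\one$, $s(x)$ & the vector $(1,\dots,1)$ and the sum $x_1+\dots+x_d$\\
$\sigma$ & a sign vector in $\{-1,1\}^d$\\
$w(x)$ & the weight $(1+|x|)^{1/2}$, which satisfies $w(x+y)\le w(x)w(y)$\\
$B_\omega$ & bounded continuous real functions on $\R^d$ with spectrum in $[-\omega,\omega]^d$\\
\hline
\end{tabular}
\end{center}
Inequalities between vectors are coordinatewise.

\subsection{Basic Definitions}
Put $\Gamma_p(y)=\big(\cos(\pi(y_j+\frac12)/p)\big)_{j=1}^d$. The tensor Chebyshev grid consists of the points $\Gamma_p(n)$ with $n\in\{0,\dots,p-1\}^d$.

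\begin{definition}[Displaced Grid]
An \emph{$L$-displaced grid} of order $p$ is a set $\Nn=\{\Gamma_p(n+\delta_n):n\in\{0,\dots,p-1\}^d\}$ with $\|\delta_n\|_\infty\le L$ for all $n$. Displaced nodes may coincide.
\end{definition}

\begin{definition}[Critical Oversampling]\label{def:kappa}
A number $\kappa>0$ is \emph{sufficient} for $L$ if there is a constant $C$ such that
\[
\|Q\|_{L^\infty(\Omega)}\le C\max_{\Nn}|Q|
\]
for every $p$, every $L$-displaced grid $\Nn$ of order $p$, and every $Q\in\mathbb P_{p/\kappa}$. The infimum of the sufficient numbers is $\kappa_d(L)$. It is nondecreasing in $L$.
\end{definition}

\begin{definition}[Null Function]
A function $f\not\equiv0$ on $\R^d$ is \emph{$L$-null} if it has a zero in every cube $n+[-L,L]^d$, $n\in\Z^d$.
\end{definition}

\subsection{Bandlimited Functions and Node Perturbations}
We use the following standard facts (see \cite{Boas} for one variable). Bounded sets in $B_\omega$ are precompact for locally uniform convergence, with limits in $B_\omega$. For $f\in B_\omega$, the function $t\mapsto f(x+tv)$ lies in $B_{\omega\|v\|_1}(\R)$. Each $g\in B_\omega(\R)$ is entire, with $|g(z)|\le\|g\|_\infty e^{\omega|\im z|}$. For a suitable Schwartz function $\chi$ depending on $\omega$, every $f\in B_\omega$ satisfies
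\begin{equation}\label{eq:repro}
f=f*\chi,\qquad\text{and, if }\omega<\pi,\qquad f=\sum_{n\in\Z^d}f(n)\chi(\cdot-n).
\end{equation}
Multiplication by a nonzero real Schwartz function with small spectrum turns a bandlimited $L$-null function into an $L$-null Schwartz function, with arbitrarily little increase of the spectrum.

\begin{lemma}[Reduction to Null Functions]\label{lem:transfer}
If $B_{\pi/\kappa}$ contains no $L$-null function, then
\begin{equation}\label{eq:sampling}
\|f\|_\infty\le C\sup_{n\in\Z^d}\ \min_{n+[-L,L]^d}|f|\qquad(f\in B_{\pi/\kappa}),
\end{equation}
and $\kappa$ is sufficient for $L$. If it contains one, then $\kappa_d(L)\ge\kappa$.
\end{lemma}

\begin{proof}
If \eqref{eq:sampling} fails, there are functions of norm one for which the supremum tends to zero. Translate each by an integer vector so that its modulus exceeds $1/2$ somewhere in $[0,1]^d$. Any limit function is $L$-null.

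Let $\mathcal G$ be the group generated by the maps $y_j\mapsto-1-y_j$ and $y_j\mapsto y_j+2p$. It permutes the cubes, and each of its orbits in $\Z^d$ meets $\{0,\dots,p-1\}^d$. The $\mathcal G$-invariant members of $B_{\pi/\kappa}$ are exactly the functions $Q\circ\Gamma_p$ with $Q\in\mathbb P_{p/\kappa}$. Hence \eqref{eq:sampling} implies that $\kappa$ is sufficient.

For the converse let $\kappa'<\kappa$, and take an $L$-null Schwartz function $f\in B_{\pi/\kappa'}$. Put $n_p=\lfloor p/2\rfloor\one$. The invariant function $\sum_{\gamma\in\mathcal G}f(\gamma y-n_p)$ equals $f(y-n_p)+o(1)$ uniformly on $[-L-1,p+L]^d$ as $p\to\infty$. The corresponding polynomials are $o(1)$ on suitable $L$-displaced grids, but their norms do not tend to zero. So $\kappa'$ is not sufficient.
\end{proof}

For an integer $k\ge1$, the function $\cos\frac\pi k(s(x)+\frac12)$ vanishes when $s(x)\in\frac{k-1}2+k\Z$. Every integer is within $\frac{k-1}2$ of this set, so the function is $L$-null when $2dL\ge k-1$. Therefore
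\begin{equation}\label{eq:lower}
\kappa_d(L)\ge\lfloor2dL\rfloor+1\qquad\text{for all }L\ge0 .
\end{equation}

The upper bounds start from a form of Valiron's interpolation formula. Let $g\in B_\omega(\R)$, $c\in\R$, $c_j=c+j\pi/\omega$ and $S(t)=\sin\omega(t-c)$. For real $a,b$ different from all $c_j$,
\begin{equation}\label{eq:two}
\frac{g(b)}{S(b)}-\frac{g(a)}{S(a)}=-\frac{b-a}{\omega}\sum_{j\in\Z}\frac{(-1)^jg(c_j)}{(a-c_j)(b-c_j)} .
\end{equation}
To see this, integrate $g(z)/(S(z)(z-a)(z-b))$ over large squares whose vertical sides lie midway between the $c_j$. On these squares $g/S$ is bounded.

\begin{lemma}[Rigidity on a Line]\label{lem:line}
Let $a<b$ and $\beta>0$ satisfy $|a|,|b|\le1/\beta$, $b-a\ge\beta$ and $\operatorname{dist}([a,b],\{c_j\})\ge\beta$. Suppose that $u\in B_\omega(\R)$, that $|u(a)|,|u(b)|\le\delta$, and that $(-1)^ju(c_j)\le\delta w(c_j)$ for all $j$. Then $|u(t)|\le C(\omega,\beta)\,\delta(1+|t|)^2$ on $\R$.
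\end{lemma}

\begin{proof}
The denominators in \eqref{eq:two} are positive and comparable to $1+c_j^2$, and the numbers $\delta w(c_j)-(-1)^ju(c_j)$ are nonnegative. Hence \eqref{eq:two} gives $\sum_j|u(c_j)|/(1+c_j^2)\le C\delta$. Now apply \eqref{eq:two} with $b=t$, multiply by $S(t)$, and use $|S(t)|/|t-c_j|\le C(1+|t|)/(1+|c_j|)$.
\end{proof}

\begin{lemma}[An Early Zero Forces a Plane Wave]\label{lem:wave}
Let $\delta>0$ be small enough in terms of $d$. Suppose that $f\in B_\pi$, $f(0)=1$, $|f|\le1+\delta w$, and $f(x^*)=0$ for some $x^*$ with $\|x^*\|_\infty\le\frac1{2d}+\delta$. Then for some $\sigma$ the function $u(x)=f(x)-\cos(\pi\sigma\cdot x)$ satisfies
\[
|u(x)|+|\nabla u(x)|\le C\sqrt\delta\,(1+|x|)^{2d}\qquad(x\in\R^d).
\]
\end{lemma}

\begin{proof}
After reflections, $x^*\ge0$; we take $\sigma=\one$. Dividing \eqref{eq:two} by $b-a$ and letting $b\to a$ gives, for $g\in B_\pi(\R)$,
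\[
g(a)\cos\pi(a-c)-\frac{g'(a)}{\pi}\sin\pi(a-c)=\sum_j(-1)^jg(c_j)\frac{\sin^2\pi(a-c)}{\pi^2(a-c_j)^2}.
\]
The weights on the right are nonnegative and sum to one. Apply this on coordinate lines and maximize over $c$. We obtain $f^2+(\partial_if/\pi)^2<(1+C\delta)^2$ on $\Omega$ for each $i$. With this $C$, the function $\Theta=\arccos(f/(1+C\delta))$ satisfies $|\partial_i\Theta|\le\pi$ on $\Omega$. Also $\Theta(0)=O(\sqrt\delta)$ and $\Theta(x^*)=\pi/2$. Thus
\[
\tfrac\pi2-\pi s(x^*)+\pi s(x)\le\Theta(x)\le\pi s(x)+C\sqrt\delta\qquad(0\le x\le x^*).
\]
Taking $x=x^*$ shows that every coordinate of $x^*$ is $\frac1{2d}+O(\sqrt\delta)$. Hence $|u|\le C\sqrt\delta$ on $[0,\frac1{4d}]^d$.

We extend this bound one coordinate at a time. On a coordinate line let $c_j$ be the point where $s=j$. There $(-1)^ju\le\delta w$. The interval $[0,\frac1{4d}]$ contains points $a<b$ as in Lemma~\ref{lem:line}, with $\beta=\frac1{24d}$. After $d$ applications of that lemma, $|u(x)|\le C\sqrt\delta\prod_i(1+|x_i|)^2$. The gradient bound follows from \eqref{eq:repro}.
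\end{proof}

\section{The Algorithm}\label{sec:alg}
We map the source and target boxes affinely onto $\Omega$, so that the point clouds $X,Y$ lie in $\Omega$. The algorithm has the two stages of \cite{SDA}. In the second stage we use the maximal volume principle \cite{GT} with a threshold, as in \cite{SG}, because its guarantees are immediate.

\subsection{Selection of Candidates}
For each Chebyshev node choose a nearest point of $X$ in the distance $\max_j|\arccos x_j-\arccos x_j'|$. Call the resulting set $\Nn_X$, and define $\Nn_Y$ in the same way. If every node is within $\pi L/p$ of each cloud, these sets are $L$-displaced grids.

\subsection{Selection of the Skeleton}
Fix $\tau>0$. For $I\subset\Nn_X$ and $J\subset\Nn_Y$ of equal size put $V(I,J)=\tau^{-\#I}|\det\K(I,J)|$, with $V(\emptyset,\emptyset)=1$.
\begin{enumerate}
\item Start with $I=J=\emptyset$.
\item A move adds one point to each set, deletes one point from each set, or exchanges one point of one set. While some move more than doubles $V$, make it.
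\item Return $\K(x,J)\K(I,J)^{-1}\K(I,y)$, read as zero if $I=\emptyset$. Denote its error by $E(x,y)$.
\end{enumerate}
The process stops because $V$ increases. By Cramer's rule and the Schur complement formula, the final sets satisfy the entrywise bounds
\begin{equation}\label{eq:maxvol}
\begin{gathered}
|\K(\Nn_X,J)\K(I,J)^{-1}|\le2,\qquad|\K(I,J)^{-1}\K(I,\Nn_Y)|\le2,\\
|\K(I,J)^{-1}|\le2/\tau,\qquad|E(\Nn_X,\Nn_Y)|\le2\tau .
\end{gathered}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Staircase Law for Large Displacements}

\begin{theorem}[Staircase Law]\label{thm:main}
For every $d\ge1$ there is $k_0(d)$ such that, for all integers $k\ge k_0(d)$,
\[
\kappa_d(L)=k\qquad\text{whenever}\qquad k-1\le2dL\le k-k^{-1/5}.
\]
\end{theorem}

In this subsection $k$ is large, constants depend only on $d$, and
\[
h=1/k,\qquad r=\log k,\qquad\delta=k^{-0.44},\qquad\eta=k^{-0.21},\qquad\varepsilon=k^{-0.2}.
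\]
By \eqref{eq:lower} and Lemma~\ref{lem:transfer}, it is enough to exclude an $L$-null function in $B_{\pi/\kappa}$ when $\kappa>k$ and $2dL=k-\varepsilon$. Suppose that one exists. Make it a Schwartz function and rescale the variable by $k$. This gives a real Schwartz function $f\not\equiv0$ whose spectrum is a compact subset of $(-\pi,\pi)^d$, and
\begin{equation}\label{eq:null}
f\text{ has a zero in }n+[-\ell,\ell]^d\text{ for every }n\in h\Z^d,\qquad\ell=\frac{1-\varepsilon h}{2d}.
\end{equation}
In particular, every point is within $\frac1{2d}+h$ of a zero in the maximum norm.

Let $G$ be the centered Gaussian density on $\R$ with variance $r^2$. The \emph{envelope} of $f$ in the direction $\sigma$ is
\begin{equation}\label{eq:env}
F_\sigma(x)=2\int_\R f(x+t\sigma/d)\,e^{i\pi(\sigma\cdot x+t)}G(t)\,dt .
\end{equation}
Let $\HH=\{z\in\mathbb C^d:\im z_j\ge0\text{ for all }j\}$, and let $\Pi$ denote the product Poisson integral. We extend $F_\sigma$ to $\HH$ as $\Pi[F_\sigma]$. The spectrum of $F_\sigma$ is a compact subset of the open orthant $\{\sigma_j\xi_j>0\}$. Hence $F_\sigma$ is holomorphic in $z_j$ if $\sigma_j=1$, and antiholomorphic in $z_j$ otherwise. It tends to zero at infinity in $\HH$, exponentially in $|\im z|$. Also $F_{-\sigma}=\overline{F_\sigma}$, and $F_\sigma\not\equiv0$ because $\widehat G>0$.

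Put $A=\max_\sigma|F_\sigma|$. A point $z\in\HH$ is
\begin{itemize}
\item a \emph{tie} if $|F_\sigma(z)|=|F_{\sigma'}(z)|=A(z)$ for some $\sigma'\ne\pm\sigma$;
\item \emph{aligned} if $F_\sigma(z)=A(z)e^{i\pi m}$ for some $\sigma$ and some $m\in h\Z$.
\end{itemize}
Alignment means that the crests of the dominant wave pass through lattice points. Both conditions define closed sets. Let
\[
\lambda=\sup\{A(z):z\text{ is a tie or is aligned}\},\qquad N=\max(A,\lambda),
\]
with $\sup\emptyset=0$. Above the level $\lambda$, the phase of the dominant wave is confined to intervals of length $\pi h$. We first show that this forces $N$ to vary very slowly.

\begin{lemma}[Phase Confinement]\label{lem:mean}
We have $\lambda>0$. With $q=k/2$ and an absolute constant $C$,
\begin{equation}\label{eq:mean}
N^q\le\Pi[N^q]\le CN^q\qquad\text{on }\HH .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is Jensen's. For the second, consider
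\[
\phi(a+ib)=2+\sinh(a_+)\cos b-a_+,\qquad a_+=\max(a,0).
\]
This function is continuous, and harmonic off the line $a=0$. Across that line $\partial_a\phi$ jumps by $\cos b-1\le0$. So $\phi$ is superharmonic in $\mathbb C$. On the strip $|b|\le\pi/4$ it is comparable to $e^{a_+}$.

Fix $\mu>\lambda$. On the relatively open set $\{A>\lambda\}$ there are no ties and no aligned points. So the pair $\pm\sigma$ with $|F_\sigma|=A$ is locally constant, and locally
\[
F_\sigma=\mu\,e^{i\pi m}e^{W},\qquad m\in h(\Z+\tfrac12)\text{ constant},\qquad|\im W|<\pi h/2 .
\]
Define $\Phi=\phi(qW)$ on this set, and $\Phi=2$ on $\{A<\mu\}$. The two definitions agree on the overlap. Replacing $\sigma$ by $-\sigma$ conjugates $W$ and does not change $\Phi$.

Thus $\Phi$ is bounded and continuous on $\HH$. It is superharmonic in each variable when the others are fixed in the closed half-plane. Applying the minimum principle in each variable in turn gives $\Pi[\Phi]\le\Phi$. Since $q|\im W|<\pi/4$, the function $\Phi$ is comparable to $(\max(A,\mu)/\mu)^q$. Letting $\mu\downarrow\lambda$ proves \eqref{eq:mean}.

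Finally, $\Pi[A^q](iy\one)\ge cy^{-d}$ for some $c>0$ and all large $y$, whereas $A(iy\one)$ decays exponentially. So \eqref{eq:mean} rules out $\lambda=0$.
\end{proof}

\begin{lemma}[Growth Bound]\label{lem:growth}
For all $x,x'\in\R^d$ we have $|f(x')|\le N(x)\big(1+\delta w(x'-x)\big)$.
\end{lemma}

\begin{proof}
Put $M(x)=N(x+ih\one)$. The ratio of the Poisson kernels at $x'+ih\one$ and $x+ih\one$ is at most $(Ck(1+|x'-x|))^{2d}$. Hence \eqref{eq:mean} gives
\begin{equation}\label{eq:slow}
M(x')/M(x)\le\big(Ck(1+|x'-x|)\big)^{4d/k}\le1+k^{-0.9}w(x'-x).
\end{equation}
Since $M\ge\lambda>0$, the ratio $|f|/M$ attains its maximum $B>0$ at some point $x_0$. By \eqref{eq:env} and \eqref{eq:slow}, $|F_\sigma|\le CBM$ on $\R^d$.

The difference $F_\sigma(\cdot+ih\one)-F_\sigma$ is obtained from $F_\sigma$ by the multiplier $e^{-h\sigma\cdot\xi}-1$. We may cut this multiplier off smoothly outside $[-2\pi,2\pi]^d$, and then its kernel has Schwartz seminorms $O(h)$. Therefore
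\begin{equation}\label{eq:shift}
|F_\sigma(x+ih\one)-F_\sigma(x)|\le ChBM(x).
\end{equation}
By \eqref{eq:slow}, Lemma~\ref{lem:wave} applies to $f(x_0+\cdot)/f(x_0)$ with parameter $k^{-0.9}$. Inserting its conclusion in \eqref{eq:env} gives
\[
|F_\sigma(x_0)|\ge(1-Ck^{-0.45}r^{2d})BM(x_0)
\]
for some $\sigma$. Since $|F_\sigma(x_0+ih\one)|\le M(x_0)$, \eqref{eq:shift} yields $B\le1+o(\delta)$. It then also yields $N=(1+O(h))M$ on $\R^d$. The lemma follows from $|f|\le BM$ and \eqref{eq:slow}.
\end{proof}

Next we express an envelope through values of $f$ on one diagonal line. Fix $x\in\R^d$ and $\sigma$, and scale $f$ so that $N(x)=1$. Put
\[
t_0=\sigma\cdot x,\qquad P(t)=x+(t-t_0)\sigma/d,\qquad g(t)=f(P(t)),\qquad\F(t)=F_\sigma(P(t)).
\]
Then $\sigma\cdot P(t)=t$, $g\in B_\pi(\R)$, and $|g(t)|\le2w(t-t_0)$. For any real $c$, Poisson summation gives
\[
\sum_j(-1)^jg(c+j)G(t-c-j)=\sum_{l\text{ odd}}e^{-i\pi lc}\int_\R g(t')e^{i\pi lt'}G(t-t')\,dt' .
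\]
The terms $l=\pm1$ add up to $\re(e^{-i\pi c}\F(t))$. In a term with $|l|\ge3$ we may cut $\widehat G(\xi)=e^{-r^2\xi^2/2}$ off smoothly to $|\xi-\pi l|\le2\pi$. So at $t_0$ these terms and their first derivatives contribute $O(e^{-r^2})$ in total. Discarding the Gaussian tails on the left, we obtain for $\nu=0,1$
\begin{equation}\label{eq:gauss}
\re\big(e^{-i\pi c}\F^{(\nu)}(t_0)\big)=\sum_{|c+j-t_0|\le r^2}(-1)^jg(c+j)\,G^{(\nu)}(t_0-c-j)+O(e^{-r^2/3}).
\end{equation}
The weights $G(t_0-c-j)$ in this sum add up to $1+O(e^{-r^2/3})$. Note that $e^{-r^2/3}$ decays faster than every power of $h$.

\begin{lemma}[Only One Wave Can Be Large]\label{lem:one}
Let $x\in\R^d$, scale $f$ so that $N(x)=1$, and suppose that $|F_\sigma(x)|\ge1-\delta$. Then $F_{\sigma'}(x)=O(\eta)$ for $\sigma'\ne\pm\sigma$, and
\begin{equation}\label{eq:local}
f(x')=\re\big(F_\sigma(x)e^{-i\pi\sigma\cdot x'}\big)+O(\eta)\qquad\text{in }C^1\text{ on }|x'-x|\le2r^2 .
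\end{equation}
Consequently, no point $z\in\HH$ with $A(z)\ge\lambda$ is a tie.
\end{lemma}

\begin{proof}
Choose $c$ in \eqref{eq:gauss} so that $e^{-i\pi c}\F(t_0)>0$. We find a point $x_1$ with $|x_1-x|\le r^2$ and $|f(x_1)|\ge1-2\delta$. By Lemma~\ref{lem:growth}, Lemma~\ref{lem:wave} applies to $f(x_1+\cdot)/f(x_1)$ with parameter $Cr\delta$. Thus, for some sign vector $\sigma_1$ and some $\alpha\in\mathbb C$ with $|\alpha|=1$,
\[
f(x')=\re\big(\alpha e^{-i\pi\sigma_1\cdot x'}\big)+O\big(\sqrt{r\delta}\,(r^2+|x'-x|)^{2d}\big),
\]
with the same error in the gradient. Insert this in \eqref{eq:env}. The error contributes $O(\eta)$. Along any diagonal the main term, multiplied by $e^{i\pi t}$, has frequencies in $\frac{2\pi}d\Z$, and $\widehat G(2\pi/d)=O(\eta)$. Hence $F_{\sigma_1}(x)=\alpha+O(\eta)$, and $F_{\sigma'}(x)=O(\eta)$ for $\sigma'\ne\pm\sigma_1$. So $\sigma_1=\pm\sigma$, and the first two claims follow.

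For any pair $\sigma'\ne\pm\sigma$ we now have $|F_\sigma|+|F_{\sigma'}|\le(2-\delta)N$ on all of $\R^d$. Take Poisson integrals, and use H\"older's inequality and \eqref{eq:mean}. On $\HH$ this gives
\[
|F_\sigma|+|F_{\sigma'}|\le(2-\delta)\,C^{2/k}N<2N .
\]
So there is no tie where $A=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\lambda>0$ and $A$ vanishes at infinity, the supremum defining $\lambda$ is attained at some $z\in\HH$. By Lemma~\ref{lem:one}, $z$ is not a tie, so it is aligned. After scaling $f$ and reflecting coordinates, we may assume
\[
\lambda=1,\qquad F_\one(z)=e^{i\pi m},\qquad m\in h\Z .
\]
Near $z$ we have $A=|F_\one|$. The definition of $\lambda$ therefore implies that
\begin{equation}\label{eq:omit}
e^{-i\pi m}F_\one\text{ takes no value in }(1,\infty)\text{ near }z\text{ in }\HH .
\end{equation}
As a function of $z_j$ alone, $F_\one$ is holomorphic and nonconstant, because it vanishes at infinity. If $\im z_j>0$, the open mapping theorem contradicts \eqref{eq:omit}. So $z=x$ is real. We use $t_0,P,g,\F$ for this $x$ and $\sigma=\one$, and put
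\[
t_j=m+j+\tfrac12,\qquad b_j=(-1)^jg(t_j),\qquad\mathcal J=\{j\in\Z:|t_j-t_0|\le r^2\}.
\]

\emph{Step 1: the constraint imposed by the cubes.} We claim that
\begin{equation}\label{eq:alt}
b_j\le-\varepsilon h\quad\text{or}\quad b_{j-1}\ge\varepsilon h\qquad\text{whenever }j-1,j\in\mathcal J .
\end{equation}
Since $m+j\in h\Z$, there is $n\in h\Z^d$ such that $e=P(m+j)-n$ satisfies $s(e)=0$ and $|e|\le Ch$. Let $x^*$ be a zero of $f$ in $n+[-\ell,\ell]^d$. By \eqref{eq:local},
\[
(-1)^jf(x')=\cos\pi\big(s(x')-m-j\big)+O(\eta)
\]
in $C^1$ near this cube. Since $|s(x^*)-m-j|<\frac12$, we must have $s(x^*)=m+j\pm\frac12+O(\eta)$.

Suppose that the sign is $+$, and put $v=n+\frac1{2d}\one-x^*$. By \eqref{eq:null}, $v\ge0$ and $s(v)\ge\varepsilon h/2$. On the segment from $x^*$ to $P(t_j)=x^*+v+e$ we have $(-1)^j\nabla f=-\pi\one+O(\eta)$. Since $\eta=o(\varepsilon)$,
\[
b_j=-\pi s(v)+O\big(\eta\,(s(v)+h)\big)\le-\varepsilon h .
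\]
If the sign is $-$, the same argument at the opposite corner gives $(-1)^jg(t_{j-1})\le-\varepsilon h$. This proves \eqref{eq:alt}.

\emph{Step 2: the phase decreases along the diagonal.} By \eqref{eq:alt}, there is $j_*\in\mathcal J$ such that, within $\mathcal J$, we have $b_j\ge\varepsilon h$ for $j<j_*$ and $b_j\le-\varepsilon h$ for $j>j_*$. Let $\beta(t)=\im(e^{-i\pi m}\F(t))$, so that $\beta(t_0)=0$. Apply \eqref{eq:gauss} with $c=m+\frac12$, and use $r^2G'(t)=-tG(t)$:
\begin{align*}
r^2\beta'(t_0)&=r^2\beta'(t_0)-(t_{j_*}-t_0)\beta(t_0)\\
&=\sum_{j\in\mathcal J}(j-j_*)\,b_j\,G(t_0-t_j)+O(r^2e^{-r^2/3})\le-\tfrac12\varepsilon h .
\end{align*}
In the last inequality we used that the weights with $j\ne j_*$ add up to $1-O(1/r)$.

\emph{Step 3: the contradiction.} The function $F_\one$ is entire on $\mathbb C^d$. Put $H(\zeta)=e^{-i\pi m}F_\one(x+\zeta\one/d)$. Then $H(0)=1$ and $\im H'(0)=\beta'(t_0)<0$. For real $\mu$ slightly larger than $1$, the equation $H(\zeta)=\mu$ has a solution
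\[
\zeta=(\mu-1)/H'(0)+O((\mu-1)^2),
\]
which has positive imaginary part. This contradicts \eqref{eq:omit}. So $f$ does not exist.
\end{proof}

\subsection{Flat Intervals on the Lower Steps}
For a fixed $k$ the lattice is too coarse for Lemma~\ref{lem:wave} to apply. A lattice version of that lemma still determines the beginning of the step.

\begin{theorem}\label{thm:flat}
Let $k\ge\max(d,2)$ be an integer and $L_k=\frac{k-1}{2d}$. There is $\theta=\theta(d,k)>0$ such that $\kappa_d(L)=k$ for $L_k\le L\le L_k+\theta$.
\end{theorem}

In this subsection and in the appendix, constants may depend on $d$ and $k$. We write
\[
\omega=\pi/k,\qquad a=1/\cos(\omega/2),\qquad\Psi_\sigma(x)=a\cos\omega(\sigma\cdot x+\tfrac12),\qquad\Psi=\Psi_\one .
\]
Thus $\Psi=(-1)^j$ where $s=jk-1$ or $s=jk$, and $\Psi(L_k\one)=0$.

\begin{lemma}\label{lem:lattice}
Let $k\ge\max(d,2)$ and $0<\delta\le1$. Suppose that $f\in B_\omega$, $f(0)=1$, $|f|\le1+\delta w$ on $\Z^d$, and $f(x^*)=0$ for some $x^*$ with $\|x^*\|_\infty\le L_k+\delta$. Then for some $\sigma$ the function $u=f-\Psi_\sigma$ satisfies $|u(x)|+|\nabla u(x)|\le C\delta(1+|x|)^{2d+1}$ on $\R^d$.
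\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $q$ be a large multiple of $4k$, and put $L=L_k+q^{-2}$ and $R=q^{1/(8d+4)}$. As before, it suffices to exclude an $L$-null Schwartz function $f$ with spectrum in $(-\omega,\omega)^d$. All estimates below are uniform in $f$.

Fix a Schwartz function $\varphi\ge0$ in $B_\omega$ with integral one. In this proof the envelopes are
\[
F_\sigma(x)=2\int_{\R^d}f(y)e^{i\omega\sigma\cdot y}\varphi(x-y)\,dy,\qquad U=\sum_\sigma\re F_\sigma^q .
\]
The spectrum of $F_\sigma^q$ lies in an open orthant, so $\int U=0$. We show that $\int U>0$.

\emph{Step 1: a sampling identity.} Let $\Lambda=\{m\in\Z^d:s(m)\in k\Z\}$. Its dual lattice is $\Lambda^*=2\pi\Z^d+2\omega\Z\one$. Since $k\ge2$, the only points of $\omega\one+\Lambda^*$ in $[-2\omega,2\omega]^d$ are $\pm\omega\one$. Poisson summation gives, for every $c\in\R^d$,
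\begin{equation}\label{eq:sub}
\re\big(e^{-i\omega s(c)}F_\one(x)\big)=\sum_{m\in\Lambda}(-1)^{s(m)/k}f(c+m)\,k\varphi(x-c-m),
\end{equation}
and the weights $k\varphi(x-c-m)$ sum to one. For some $c\in\Z^d$ the left side is at least $|F_\one(x)|/a$. By Jensen's inequality and reflection,
\begin{equation}\label{eq:jensen}
|F_\sigma(x)|^q\le ka^q\sum_{n\in\Z^d}|f(n)|^q\varphi(x-n)\qquad\text{for all }\sigma .
\end{equation}

\emph{Step 2: dominant points.} Put $\mathcal M=\sum_n|f(n)|^q$, which is positive by \eqref{eq:repro}. Call $n\in\Z^d$ \emph{$\delta$-dominant} if $f(n)\ne0$ and $|f(n+m)|\le(1+\delta w(m))|f(n)|$ for all $m\in\Z^d$. Then
\begin{equation}\label{eq:mass}
\sum_{n\text{ not $\delta$-dominant}}|f(n)|^q\le\mathcal M\sum_m(1+\delta w(m))^{-q}\le C(q\delta)^{-2d-2}\mathcal M .
\end{equation}
We claim that
\begin{equation}\label{eq:pos}
U\ge\max_\sigma|F_\sigma|^q\quad\text{within distance $R$ of every $q^{-1/2}$-dominant point.}
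\end{equation}
An integer translation multiplies the envelopes by $q$th roots of unity. So we may take the point to be $0$ with $f(0)=1$, and assume that Lemma~\ref{lem:lattice} gives $\sigma=\one$. Then $f=\Psi+o(1)$ in $C^1$ on $|x|\le4R$, as $q\to\infty$. On $|x|\le R$ it follows that $F_\one=ae^{-i\omega/2}+o(1)$, and $F_\sigma=o(1)$ for $\sigma\ne\pm\one$.

On $[-L_k,L_k]^d$ the function $\Psi$ vanishes only at $L_k\one$, where all its partial derivatives are negative. Let $m\in\Lambda$ with $|m|\le3R$. A zero of $f$ in $m+[-L,L]^d$ must lie near the corner $m+L\one$, and there $(-1)^{s(m)/k}f$ decreases in every coordinate. Hence $(-1)^{s(m)/k}f(c+m)\le0$ for $c=L\one$. Let $e_1$ be the first unit vector. Since $\Psi(-e_1-y)=\Psi(y)$, the cubes centered at $m-e_1$ give the same inequality for $c=-e_1-L\one$.

For $|x|\le R$, the terms of \eqref{eq:sub} with $|m|>3R$ contribute $O(q^{-2})$, since $\varphi$ decays rapidly. Write $\arg F_\one(x)=\beta-\omega/2$ with $\beta=o(1)$. The two choices of $c$ give
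\[
\sin(\beta-\omega dq^{-2})\le Cq^{-2},\qquad-\sin(\beta+\omega dq^{-2})\le Cq^{-2}.
\]
So $q\beta=O(1/q)$. As $q\omega/2\in2\pi\Z$, we get $U=(2+o(1))|F_\one|^q$. This proves \eqref{eq:pos}.

\emph{Step 3: integration.} By \eqref{eq:mass}, there is a constant $C_1\ge1$ such that the $(C_1/q)$-dominant points carry at least half of $\mathcal M$. For such a point $n$, Lemma~\ref{lem:lattice} gives $\max_\sigma|F_\sigma|\ge a|f(n)|(1-C/q)$ on $n+[0,1)^d$. So the region in \eqref{eq:pos} contributes at least $c_1a^q\mathcal M$ to $\int U$, with $c_1>0$ independent of $q$. By \eqref{eq:jensen} and \eqref{eq:mass}, the integral of $|U|$ over the complement is at most
\[
Ca^q\mathcal M\Big(q^{-d-1}+\int_{|y|>R}\varphi\Big)=o(1)\,a^q\mathcal M .
\]
Thus $\int U>0$ for large $q$, and the theorem holds with $\theta=q^{-2}$.
\end{proof}

\subsection{Error Bounds and the Exact Rate for Analytic Kernels}
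For $\rho>1$, let $\mathcal A_\rho$ be the class of continuous real kernels on $\Omega\times\Omega$ with the following property. In each of the $2d$ variables, with the others fixed in $[-1,1]$, the kernel extends analytically to the Bernstein ellipse of parameter $\rho$ and is bounded there by $1$.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Fix $d$, $L$, $\rho$ and $\kappa>0$. The following hold for all sufficiently large $p$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa>\kappa_d(L)$. For every $\K\in\mathcal A_\rho$ and all $L$-displaced grids $\Nn_X,\Nn_Y$ of order $p$, the skeleton selection of Section~\ref{sec:alg} with $\tau=\rho^{-p/\kappa}$ gives
\[
|E(x,y)|\le Cp^{2d}\rho^{-p/\kappa}\qquad\text{on }\Omega\times\Omega,
\]
with $C$ independent of $p$, $\K$ and the grids.
\item[(b)] Suppose that $2dL>k-1$ and $\kappa<k$ for an integer $k\ge1$. Then there are an $L$-displaced grid $\Nn$ of order $p$ and a kernel $\K\in\mathcal A_\rho$ that vanishes on $\Nn\times\Omega$ and has $\|\K\|_\infty=\rho^{-p/\kappa}$.
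\end{enumerate}
\end{theorem}

In (b), every combination of rows indexed by $\Nn$ is zero, however the skeleton is chosen. Hence, for $L$ in the interior of an interval of Theorem~\ref{thm:main} or~\ref{thm:flat}, the best worst-case error of cross approximation on $\Omega\times\Omega$ is $\rho^{-p/k+o(p)}$.

\begin{proof}
(a) Choose $\kappa_d(L)<\kappa'<\kappa$ and $n=\lfloor p/\kappa'\rfloor$. Univariate Chebyshev interpolation of degree $n$ has error at most $4\rho^{-n}/(\rho-1)$ and norm $O(\log n)$ \cite[Theorems 8.2 and 15.2]{ATAP}. Interpolating one variable at a time, we see that for large $p$ each section $\K(\cdot,y)$ is within $\tau$ of $\mathbb P_n$. Since $\kappa'$ is sufficient, every combination $H=\sum_l\alpha_l\K(\cdot,y_l)$ satisfies
\begin{equation}\label{eq:ext}
\|H\|_{L^\infty(\Omega)}\le C\big(\max_{\Nn_X}|H|+\tau\|\alpha\|_1\big).
\end{equation}
The same holds with the roles of $x$ and $y$ exchanged.

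Put $\nu=\#I+1\le p^d+1$. By \eqref{eq:maxvol} and \eqref{eq:ext}, the entries of $\K(x,J)\K(I,J)^{-1}$ are bounded by $C\nu$ on $\Omega$, and $|E|\le C\nu\tau$ on $\Omega\times\Nn_Y$. So $E(x,\cdot)$ is a combination of sections $\K(x',\cdot)$ whose coefficients have $\ell^1$ norm at most $C\nu^2$. Applying \eqref{eq:ext} in $y$ gives $|E|\le C\nu^2\tau$.

(b) Fix a small $\beta>0$ with $1/k+2\beta\le1/\kappa$. Let $\chi$ be smooth, supported in $(0,\pi)$, and equal to $1$ on $[\beta/2,\pi-\beta/2]$. For $m>p/k$, the $m$th cosine coefficient of $\chi(\vartheta)e^{ip\vartheta/k}$ is $O((m-p/k)^{-2})$. Truncation gives a complex polynomial $T$ of degree at most $p/k+\beta p$ with $T(\cos\vartheta)=e^{ip\vartheta/k}+o(1)$ on that interval. So for a suitable unimodular $\alpha$, the polynomial $Q_0(x)=\re(\alpha\prod_jT(x_j))$ satisfies
\[
Q_0(\Gamma_p(y))=\cos\tfrac\pi k\big(s(y)+\tfrac12\big)+o(1)
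\]
whenever all angles $\pi(y_j+\frac12)/p$ lie in $[\beta/2,\pi-\beta/2]$.

Since $2dL>k-1$, this cosine takes values of both signs, uniformly away from zero, on every cube $n+[-L,L]^d$. So every node with all its angles in $[\beta,\pi-\beta]$ can be displaced to a zero of $Q_0$. Leave the other nodes in place. To cover them, multiply $Q_0$ by $\prod_j\prod_\xi(x_j-\xi)$, where $\xi$ runs over the univariate nodes with angle outside $[\beta,\pi-\beta]$. There are at most $\beta p$ of these. After normalization we have $Q\in\mathbb P_{p/\kappa}$ of norm one that vanishes on the displaced grid. By Bernstein's growth estimate, $\K(x,y)=\rho^{-p/\kappa}Q(x)$ belongs to $\mathcal A_\rho$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have shown that the critical oversampling of an independently displaced Chebyshev grid equals $\lfloor2dL\rfloor+1$ for all $L$ outside a set of density zero. The formula also holds at the beginning of every step $k\ge\max(d,2)$. In the interior of these ranges, displacement divides the exponent $p$ in the worst-case error of cross approximation by exactly this integer.

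Two questions remain open for $d\ge2$. The first is whether the formula holds for $k-k^{-1/5}<2dL<k$. There the margin in \eqref{eq:alt} may be smaller than the error made in passing from a cube to a nearby diagonal line. The second is to determine the low steps completely, and in particular the steps $2\le k<d$.

\appendix
\section{An Auxiliary Result used in the Article}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
After reflections, $x^*\ge0$. Call $g\in B_\omega$ \emph{admissible} if $|g|\le1+C\delta w$ on $\Z^d$, and write $u_g=g-\Psi$.

\emph{Step 1: monotonicity.} Let $g$ be admissible. At lattice points with $s=jk-1$ we have $(-1)^ju_g\le C\delta w$. Apply \eqref{eq:two} with these nodes along successive lattice lines. For lattice points $0\le n\le n'$ with $s(n')\le k-2$, this gives
\begin{equation}\label{eq:mono}
\frac{u_g(n)}{\sin\omega(s(n)+1)}\le\frac{u_g(n')}{\sin\omega(s(n')+1)}+C\delta .
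\end{equation}
If $n'\ge0$ and $s(n')\in\{k-1,k\}$, then $\Psi(n')=-1$, and so $u_g(n')\ge-C\delta$.

\emph{Step 2: replacement by sinusoids.} Fix a lattice point $b\in[0,L_k]^d$ and $t\in(-1,1)^d$. Let $T_ig$ be the function that, in the variable $x_i$, is a combination of $\cos\omega x_i$ and $\sin\omega x_i$ and agrees with $g$ at $x_i=b_i$ and $x_i=b_i+t_i$. If $t_i=0$, let $T_i$ be the identity.

Each $T_i$ preserves admissibility. To check this, suppress the other variables. By translation and reflection we may take $b_i=0$ and $t_i=t\in(0,1)$. For $n=1,\dots,k-1$, formula \eqref{eq:two} with $c=n$ reads
\[
T_ig(n)=\frac{t\,\sin\omega n\,\sin\omega(n-t)}{\omega\sin\omega t}\sum_j\frac{(-1)^jg(n+jk)}{(n+jk)(n+jk-t)} .
\]
The weights of $(-1)^jg(n+jk)$ are positive. They sum to one, as the case $g=\cos\omega(\cdot-n)$ shows, and they are $O((1+j^2)^{-1})$ uniformly in $t$. Since $T_ig(0)=g(0)$ and $T_ig(\cdot+k)=-T_ig$, the function $T_ig$ is admissible.

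Put $g=T_1\cdots T_df$. A sinusoid is a positive combination of its values at the two neighbouring integers, and $\Psi$ is a sinusoid in each variable. Hence
\begin{equation}\label{eq:vert}
u_f(b)=u_g(b),\qquad u_f(b+t)=\sum_n\gamma_nu_g(n),\qquad0<\gamma_n\le1 .
\end{equation}
Here $n$ runs over the points obtained by rounding each coordinate of $b+t$ up or down, and the $\gamma_n$ do not depend on $f$.

\emph{Step 3: location of the zero.} Let $y\in[0,L_k]^d$, $b=\lfloor y\rfloor$ and $t=y-b$. Then $s(b)\le k-2$. The points $n$ in \eqref{eq:vert} satisfy $s(n)\le d\lceil L_k\rceil\le k$. Indeed, this follows from $d\le k$ if $L_k\le1$, and from $\lceil L_k\rceil\le2L_k$ otherwise.

Since $u_f(0)=0$, Step 1 for $f$ gives $u_f(b)\ge-C\delta$. Step 1 for $g$ then gives
\begin{equation}\label{eq:vertlow}
u_g(n)\ge-C\delta\quad\text{for all $n$ in \eqref{eq:vert}.}
\end{equation}
Thus $f\ge\Psi-C\delta$ on $[0,L_k]^d$. On this cube $\Psi(y)\ge|y-L_k\one|/C$. By \eqref{eq:repro}, $|\nabla f|\le C$ on $[0,L_k+1]^d$. It follows that $|x^*-L_k\one|\le C\delta$, and hence $u_f(L_k\one)\le C\delta$.

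If $L_k$ is not an integer, put $y_0=L_k$. Otherwise put $y_0=L_k-\frac12$, and use \eqref{eq:vert} and \eqref{eq:mono} with $b=L_k\one$ and $t=-\frac12\one$. In both cases $y_0\notin\Z$ and $u_f(y_0\one)\le C\delta$.

\emph{Step 4: rigidity.} Take $b$, $t$ and $g$ as in Step 3 for $y=y_0\one$. By \eqref{eq:vert} and \eqref{eq:vertlow}, $|u_g|\le C\delta$ at all $2^d$ vertices of the unit cell containing $y$. Since $u_g$ is a sinusoid in each variable, $|u_g|\le C\delta$ everywhere.

Let $g_i=T_{i+1}\cdots T_df$, so that $g_0=g$ and $g_d=f$. We prove by induction that $|u_{g_i}(n)|\le C\delta(1+|n|)^{2i+1}$ on $\Z^d$. Consider a lattice line in direction $i$, with remaining coordinates $n'$. On it $u_{g_{i-1}}$ is a sinusoid, so it is bounded by $C\delta(1+|n'|)^{2i-1}$. It agrees with $u_{g_i}$ at $x_i=\lfloor y_0\rfloor$ and $x_i=y_0$. At least one of the progressions $s\equiv-1$ and $s\equiv0\pmod k$ on this line misses the interval $[\lfloor y_0\rfloor,y_0]$. On that progression $\Psi$ alternates between $1$ and $-1$. As $g_i$ is admissible, Lemma~\ref{lem:line} applies and completes the induction.

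The case $i=d$, together with \eqref{eq:repro}, proves the lemma.
\end{proof}

\end{document}
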